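# The consistency of Dirichlet mixtures for the kernel variance and the mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet mixture of normals has two parameters, the kernel variance and the mixing distribution. The density does not determine them, because a normal factor can be moved from one to the other. We show that on the real line the posterior nevertheless converges to a single pair, the one with the largest variance. With a suitable base measure, this holds for every sub-Gaussian normal mixture and for mixtures with Weibull-type tails. The ordinary posterior therefore solves the deconvolution problem with unknown noise level, and it recovers that level within a factor $\log\log n$ of the known minimax rates. Tests cannot give such a result, since the competing parameters have the same likelihood. We use instead an explicit determinant formula for the marginal likelihood, which has the exact leading constant. In every dimension, we prove consistency at all compactly supported mixing distributions when the covariance matrix is scalar. For a general covariance matrix in dimension at least three, we show that this statement is false.

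*AMS subject classifications:* 62G07, 62G20

*Keywords:* Posterior consistency; Dirichlet process; Mixture; Identifiability; Deconvolution; Marginal likelihood

## 1. Introduction

Dirichlet mixtures of normals were introduced as priors for a density, but in applications their parameters are also interpreted. In deconvolution, random effects models and clustering, the kernel describes the noise and the mixing distribution describes the signal. This paper asks what the posterior distribution of these parameters converges to.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density on $\mathbb R^d$, and for a finite measure $P$ put
$$f_{\Sigma,P}(x)=\int\phi_\Sigma(x-\theta)\,dP(\theta).$$
When $d=1$ we write $v$ for $\Sigma$. The prior on $(\Sigma,P)$ is $\Pi=\mu\times\mathcal D_\alpha$, where $\mathcal D_\alpha$ is the Dirichlet process with finite base measure $\alpha$. The density of the base measure is denoted by $\alpha(\theta)$. The observations $\mathbb X_n=(X_1,\dots,X_n)$ are i.i.d. with density $f_0$ and distribution $F_0$. The posterior is *consistent at a pair* if every neighborhood of the pair has posterior probability tending to one in probability, with the weak topology on $P$. Matrices are compared in the positive semidefinite order, and $\lambda_1$ is the smallest eigenvalue.

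The parameter is not identifiable, since
$$f_{\Sigma,P}=f_{\Sigma-\Delta,\;P*N(0,\Delta)}\qquad\text{for }0\le\Delta<\Sigma. \tag{1}$$
For the usual priors all these pairs lie in the support. On the line there is a largest $v_*\ge0$ for which $F_0=N(0,v_*)*P_*$ with some probability measure $P_*$. This is the only representation whose mixing distribution has no normal factor.

Consistency for the density is well understood. Ghosal et al. [8] treated the line, Wu and Ghosal [19] treated general covariance matrices, and rates were obtained by Ghosal and van der Vaart [9] and Shen et al. [17]. Some of this literature controls the posterior of the parameters themselves. Wu and Ghosal [19] bound the mass that $P$ puts outside a growing cube, and Bariletto and Walker [2] show that $v$ does not vanish faster than a power of $n$. These bounds produce a sieve but do not locate a limit.

For the mixing distribution, Nguyen [14] takes the kernel as known, and Bariletto et al. [1] allow an unknown $\Sigma$. Both pass from the density to the parameter by an inverse inequality, which can hold only on a class where the parameter is identifiable. Doob's theorem covers almost every pair drawn from the prior, but it says nothing about a given pair or about any $P$ that is not discrete. The frequentist estimators of Lindsay [11], Matias [12] and Butucea and Matias [4] are built around an identifying restriction.

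One might expect the posterior to remain spread over the family (1), as it does in regular partially identified models [13]. Prior volume can, however, favor some representations, as Rousseau and Mengersen [15] showed for overfitted finite mixtures. Here the comparison is delicate. For a sub-Gaussian $f_0$, the logarithm of the relevant prior mass has the same order, $(\log n)^2$, at every $v<v_*$. The standard estimates lose a constant factor in this exponent, so they cannot compare two values of $v$. We compute the exponent with vanishing relative error and show that it decreases strictly in $v$. It follows that the posterior is consistent at $(v_*,P_*)$.

The paper is organized as follows. Section 2 collects bounds that hold in every dimension. Section 3 proves the formula for the marginal likelihood. Section 4 contains the main result, Theorem 2, with rates for some common priors. Section 5 treats multivariate mixtures, where scalar and general covariance matrices behave differently. The proofs of three auxiliary lemmas are in the Appendix.

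## 2. Prior mass and tests

Put $L=\log n$. All estimates are for large $n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write "w.h.p." for "with probability tending to one", $h(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance, and $\hat P,\hat f$ for characteristic functions. In all proofs $f_0$ is a normal mixture, and hence positive.

Let
$$Z_n(E)=\int_E\prod_{i=1}^n\frac{f_{\Sigma,P}(X_i)}{f_0(X_i)}\,d\Pi,$$
and let $Z_n$ be the integral over the whole parameter space. Then $\Pi(E|\mathbb X_n)=Z_n(E)/Z_n$. For nonrandom sets $E_n$ and $E_n'$, w.h.p.,
$$Z_n(E_n)\le n\Pi(E_n),\qquad Z_n\ge\tfrac12\Pi(E_n')\ \text{ if }\ \sup_{E_n'}nh^2(f_{\Sigma,P},f_0)\to0. \tag{2}$$
The first bound is Markov's inequality. The second holds because $\mathrm E|Z_n(E_n')/\Pi(E_n')-1|\le2\sqrt n\sup_{E_n'}h$.

We represent $P$ as $G/|G|$, where $G=\sum_jg_j\delta_{\theta_j}$ is a gamma process [6]. The pairs $(g_j,\theta_j)$ form a Poisson process with intensity $g^{-1}e^{-g}\,dg\,\alpha(d\theta)$, and the total mass $|G|$ is independent of $P$. We use the Mecke formula [10, Theorem 4.4]: the expected number of ordered $K$-tuples of distinct atoms with a given property is the integral, against the $K$-fold intensity, of the probability that the property holds after the tuple is added to $G$.

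Let $M=L^C$ with $C\ge2$. Call an atom *large* if $g_j>n^{-3}$. Call $G$ *regular* if $||G|-1|\le n^{-2}$, it has at most $M$ large atoms, and its other atoms have total mass at most $n^{-2}$. The number of large atoms is Poisson with mean $O(L)$. By Chernoff's bound, the last requirement fails with probability at most $Ce^{-n}$. Independence of $|G|$ and $P$ therefore gives
$$\mathcal D_\alpha(E)\le Cn^2\{\Pr(G\text{ is regular},\ G/|G|\in E)+e^{-M}\}. \tag{3}$$

For lower bounds, let $\mathcal A$ be a set of $K$-tuples of atoms with sizes above $n^{-5}$. Consider the event that the atoms of $G$ above $n^{-5}$ form, in some order, an element of $\mathcal A$, and that the others have total mass at most $n^{-3}$. Its probability is at least
$$\frac{n^{-C}}{K!}\int_{\mathcal A}\prod_{j=1}^Kg_j^{-1}e^{-g_j}\,dg_j\,\alpha(d\theta_j). \tag{4}$$

The first lemma is a version of the moment matching of Ghosal and van der Vaart [9]. We combine it with Carathéodory's theorem, by which $K$ moments of a compactly supported measure, including its mass, can be matched with $K$ atoms from its support.

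**Lemma 1.** *Let $\Sigma$ and $\Sigma'$ lie in a fixed compact set of positive definite matrices.*

(i) *If two measures on a set of diameter $\ell$ have the same moments up to order $k$, their convolutions with $\phi_\Sigma$ differ by at most $C(C\ell^2/k)^{k/2}$ times their mass, in $L_1$ and uniformly. For a large constant $C_1$, this factor is below $n^{-3}$ if $\ell\le\sqrt L$ and $k=\lceil C_1L\rceil$, or if $\ell$ is bounded and $k=\lceil C_1L/\log L\rceil$.*

(ii) *Suppose that $\|f_0-f_{\Sigma',P'}\|_1\le n^{-2}$, where $P'$ has $K\le L^C$ atoms. Suppose also that $\alpha(\theta)\ge n^{-C}$ within distance $n^{-3}$ of these atoms, and that $\mu(\|\Sigma-\Sigma'\|\le n^{-3})\ge n^{-C}$. Then $Z_n\ge n^{-CK}$ w.h.p.*

**Lemma 2.** *Suppose that $Z_n\ge\exp(-L^C)$ w.h.p., where $f_0$ may depend on $n$ but has bounded first absolute moment. Then the posterior concentrates on*
$$\mathcal U_n=\Big\{(\Sigma,P):\sup_{|\xi|\le L}|\hat f_{\Sigma,P}(\xi)-\hat f_0(\xi)|\le n^{-1/3}\Big\}.$$
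*If $f_0$ is fixed, it also concentrates on every neighborhood of $\{(\Sigma,P):\Sigma\ge0,\ N(0,\Sigma)*P=F_0\}$.*

The proofs are in the Appendix. Now put $\psi_\Sigma(\xi)=\hat f_0(\xi)e^{\xi^T\Sigma\xi/2}$. On $\mathcal U_n$,
$$|\hat P(\xi)-\psi_\Sigma(\xi)|\le n^{-1/4}\qquad\text{if }|\xi|\le L\text{ and }\xi^T\Sigma\xi\le L/6. \tag{5}$$

**Lemma 3.** *Fix $\Sigma$. Let $\xi_1,\dots,\xi_K$, with $K\le L^C$, have all their differences in the range allowed in (5). If $T=(\psi_\Sigma(\xi_k-\xi_l))_{k,l}\ge n^{-1/8}I$, then*
$$\mathcal D_\alpha\{P:(\Sigma,P)\in\mathcal U_n\}\le n^{3-K/10}.$$
*The bound is uniform in $\Sigma$, in the frequencies, and in base measures of a given total mass.*

**Proof.** Use (3) with $M\ge KL$. Attach to each atom the vector $x_j=\sqrt{g_j}(e^{\mathrm i\xi_k^T\theta_j})_{k\le K}$. If $G$ is regular and $(\Sigma,G/|G|)\in\mathcal U_n$, then
$$\Big\|\sum_jx_jx_j^*-T\Big\|\le2Kn^{-1/4}. \tag{6}$$
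The sum over the large atoms alone is therefore at least $\frac12n^{-1/8}I$.

Choose $K$ large atoms whose vectors form a matrix $V$ with maximal $|\det V|$. By Cramer's rule, the vector of any large atom is a combination of the columns of $V$ with coefficients of modulus at most one. Hence
$$VV^*\ge\frac{n^{-1/8}}{2MK}I. \tag{7}$$

Fix the locations of these $K$ atoms and the rest of $G$. If two size vectors $g,g'$ both satisfy (6) and (7), then $\|V\operatorname{diag}(g_j'/g_j-1)V^*\|\le4Kn^{-1/4}$. Thus $|g_j'/g_j-1|\le n^{-1/9}$ for every $j$, and the admissible sizes have measure at most $(3n^{-1/9})^K$ under $\prod dg_j/g_j$. The Mecke formula and (3) give the bound. $\square$

If $\psi_\Sigma$ is the characteristic function of a measure with density at least $n^{-1/8}$ on a cube of side $\ell\ge1$, then $T\ge n^{-1/8}I$ for distinct frequencies in $(2\pi/\ell)\mathbb Z^d$, by orthogonality.

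## 3. Marginal likelihood

In this section and the next, $d=1$ and we assume the following.

(A1) $v_*>0$.

(A2) For some $\beta\in(0,2]$, $f_0(x)\le Ce^{-c|x|^\beta}$ for all $x$, and $f_0(x)\ge ce^{-C|x|^\beta}$ on a half-line.

For $\beta=2$ the lower bound follows from (A1), so every sub-Gaussian normal mixture qualifies. No smoothness is required of $P_*$.

Let $\rho_n$ be the smallest $\rho\ge0$ with $P_*(|\theta|>\rho)\le n^{-3}$. Since $P_*(|\theta|>\rho)\le2F_0(|x|>\rho)$, we have $\rho_n=O(L^{1/\beta})$. Choose $C_0$ so that $R=C_0L^{1/\beta}$ satisfies $\rho_n+3\sqrt{v_*L}\le R/2$.

Fix $v_0\in(0,v_*)$. All bounds below are uniform in $v\in[v_0,v_*]$. With a small constant $\gamma>0$, chosen in Lemma 4, put
$$N=R\sqrt L,\qquad a=\frac{\gamma}{\sqrt L\log L},\qquad J=\lceil R/a\rceil,\qquad D=2J+1\asymp N\log L.$$
Let $y_i=ia$ for $|i|\le J$, and let
$$s(x)=\sqrt{\{f_0(x)+n^{-1}\}/n}.$$
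This is roughly the accuracy with which the data determine the density at $x$. For a function $g$ define the $D\times D$ matrix
$$A_v[g]_{ij}=g\Big(\frac{y_i+y_j}2\Big)\frac{e^{-(y_i-y_j)^2/(8v)}}{\sqrt{s(y_i)s(y_j)}},$$
and put
$$A_v=A_v[f_0],\qquad H(v)=\log\det(I+A_v).$$

The matrix $A_v[\phi_v(\cdot-\theta)]$ is the outer square of the vector with entries $\{\phi_v(y_i-\theta)/s(y_i)\}^{1/2}$. Hence $A_v[f_{v,P}]\ge0$, and its rank is at most the number of atoms of $P$. In particular $A_v\ge0$ for $v\le v_*$. These are weighted relatives of the moment matrices of Lindsay [11].

We need two properties of $s$:
$$|(\log s)'|\le C\sqrt L,\qquad x\mapsto\log s(x)+\frac{x^2}{2v}\ \text{ is convex}. \tag{8}$$
The first follows from $|\phi_{v_*}'|\le C\sqrt L\,\phi_{v_*}+n^{-1}$. The second holds because $(f_0+n^{-1})e^{x^2/(2v_*)}$ is a mixture of log-convex functions. By (8),
$$A_v[g]_{ij}=\omega_{ij}\,\frac gs\Big(\frac{y_i+y_j}2\Big),\qquad0<\omega_{ij}\le1,\qquad\omega_{ij}\ge c\ \text{ if }|i-j|\le1. \tag{9}$$

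Let $\mathcal X=\{ka/4:k\in\mathbb Z,\ |k|\le4J+1\}$ and
$$B_n=\{(v,P):v_0\le v\le v_*,\ |f_{v,P}-f_0|\le\kappa s\text{ on }\mathcal X\}.$$

**Lemma 4.** (i) *Let $\gamma$ be small enough, and let $g=\phi_v*\nu$ for a signed measure $\nu$ of total variation at most $2$. If $|g|\le\eta s$ on $(a/2)\mathbb Z$, then $|g|\le L^C\eta s+n^{-3}$ on $\mathbb R$, where $C$ does not depend on $\eta$.*

(ii) *For every $q>0$ there is $\kappa=L^C$ such that, for any prior, $Z_n(\{v_0\le v\le v_*\}\setminus B_n)\le\exp(-L^q)$ w.h.p.*

The proof is in the Appendix. We fix $q$ with $L^q\ge NL^2$, and take the corresponding $\kappa$. The next two lemmas give matching upper and lower bounds for the prior mass.

**Lemma 5.** *For $v_0\le v\le v_*$,*
$$\mathcal D_\alpha\{P:(v,P)\in B_n\}\le(1+\sup\alpha)^DL^{CD}e^{-2H(v)}.$$
*The constant $C$ depends on $\alpha$ only through its total mass.*

**Proof.** We show that every regular $G$ which fits $f_0$ has atoms at which the map from sizes and locations to density values has a large Jacobian.

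Since $H(v)\le CDL$, we may use (3) with $M\ge2H(v)$. Let $G$ be regular with $(v,G/|G|)\in B_n$, and let $G'$ consist of its large atoms. Both $f_{v,G}$ and $f_{v,G'}$ are within $2\kappa s$ of $f_0$ on $\mathcal X$. By (9), $A_v\le A_v[f_{v,G'}]+2\kappa DI$, so
$$\det(I+A_v[f_{v,G'}])\ge L^{-CD}e^{H(v)}. \tag{10}$$

*Step 1: fictitious atoms.* For complex $\theta$ put
$$\chi_\theta(x)=\frac{e^{(x\theta-x^2/2)/v}}{s(x)},\qquad u_\theta=\Big(\frac{e^{(y_i\theta-y_i^2/2)/(2v)}}{\sqrt{s(y_i)}}\Big)_{|i|\le J}.$$
Give an atom $(g,\theta)$ of $G'$ the weight $w=g\phi_v(\theta)$. It contributes $w\chi_\theta$ to $f_{v,G'}/s$, and $wu_\theta u_\theta^*$ to $A_v[f_{v,G'}]$.

We dominate the identity matrix by terms of the same form. The tangent at $y_i$ to the convex function in (8) gives a real $\theta_i$ and $w_i>0$ such that $w_i\chi_{\theta_i}\le1$ everywhere, with equality at $y_i$. Place fictitious atoms of weight $w_i$ at the complex points
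$$\theta_i+\frac{4\pi\mathrm i\,vl}{aD},\qquad l=0,\dots,D-1.$$
The sum of $wu_\theta u_\theta^*$ over these $D$ atoms is a nonnegative diagonal matrix whose $i$th entry is $D$. So the sum over all $D^2$ fictitious atoms is at least $I$. Every fictitious atom satisfies
$$|w\chi_\theta|\le1,\qquad|w\,\partial_\theta\chi_\theta|\le CR\qquad\text{on }\mathcal X. \tag{11}$$

There are at most $M+D^2$ genuine and fictitious atoms. By (10) and the Cauchy–Binet formula, some set $S$ of $D$ of them satisfies
$$\prod_Sw\cdot|\det(u_\theta)_{\theta\in S}|^2\ge L^{-CD}e^{H(v)}. \tag{12}$$

*Step 2: squaring the determinant.* Put $z=e^{a\theta/(2v)}$, and let $\mathsf V$ be the product of $|z-z'|$ over unordered pairs in $S$. The Vandermonde formula gives
$$|\det(u_\theta)_{\theta\in S}|=\mathsf V\prod_S|z|^{-J}\prod_ie^{-y_i^2/(4v)}s(y_i)^{-1/2}.$$

Form the $2D\times2D$ matrix with rows indexed by the points $x=y_i\pm a/4$, and with columns $w\chi_\theta$ and $w\,\partial_\theta\chi_\theta$ for $\theta\in S$. The powers of $z$ in its rows run from $-2J-\frac12$ to $2J+\frac12$ in unit steps. By the confluent Vandermonde formula, its determinant has modulus
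$$\Big(\frac a{2v}\Big)^D\mathsf V^4\prod_Sw^2|z|^{-4J}\prod_xe^{-x^2/(2v)}s(x)^{-1}.$$
By (8), this is at least $L^{-CD}$ times the square of the left side of (12).

Expand the determinant along the genuine columns, and bound the complementary minors by (11). We obtain $K\le D$ genuine atoms and a set $\mathcal X'$ of $2K$ rows such that the map
$$(\log g_j,\theta_j)_{j\le K}\longmapsto\Big(\sum_{j\le K}\frac{g_j\phi_v(x-\theta_j)}{s(x)}\Big)_{x\in\mathcal X'} \tag{13}$$
has Jacobian of modulus at least $\mathcal J=L^{-CD}e^{2H(v)}$ at these atoms. Here we used that differentiating $w$ in $\theta$ only adds a multiple of the column $w\chi_\theta$. If $K=0$, then $\mathcal J\le1$ and the lemma is trivial.

*Step 3: integration.* A nonzero sum of $2K$ real exponentials has at most $2K-1$ real zeros. Hence (13) is at most $K!$-to-one where its Jacobian is nonzero. Given the other atoms of $G$, the value of (13) must lie in a cube of side $4\kappa$. By the change of variables formula, the admissible tuples have Lebesgue measure at most $K!(4\kappa)^{2K}/\mathcal J$.

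In these coordinates the $K$-fold intensity is at most $(\sup\alpha)^K$. Apply the Mecke formula, sum over the at most $4^D$ choices of $\mathcal X'$, and use (3). $\square$

Put $b(\rho)=\sup_{|\theta|\le\rho}\log^+\{1/\alpha(\theta)\}$.

**Lemma 6.** *Let $v_0\le v\le v_*-L^{-2}$ and $\rho=\rho_n+3\sqrt{(v_*-v)L}$. Then*
$$\mathcal D_\alpha\{P:h^2(f_{v,P},f_0)\le(nL)^{-1}\}\ge L^{-CD}e^{-CNb(\rho)}e^{-2H(v)}.$$

**Proof.** *Step 1: locations.* Restrict $P_*$ to $[-\rho_n,\rho_n]$, convolve it with $\phi_{v_*-v}$, and restrict the result to $[-\rho,\rho]$. This gives a measure $Q$ of mass $1-O(n^{-3})$ with $\|f_{v,Q}-f_0\|_\infty\le Cn^{-3}$. On $[-\rho,\rho]$, the logarithm of its density has derivative at most $RL^2$ in modulus.

Let $k=\lceil C_1L\rceil$. Divide $[-\rho,\rho]$ into $O(R/\sqrt L)$ equal blocks of length at most $\sqrt L$. Divide the blocks into equal intervals on which the density of $Q$ varies by a factor of at most two. Divide each interval into $k^5$ equal cells. There are $M'\le L^C$ cells, each of length at least $L^{-C}$.

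Pick an arbitrary point in each cell. Let $p$ be a polynomial of degree at most $k$ with $\max_I|p|=1$ on one of the intervals $I$, and suppose that $p\ge0$ at the points picked in $I$. Markov's polynomial inequality gives $|p'|\le2k^2/|I|$. Thus $p\ge-2k^{-3}$ on $I$, and $p\ge\frac12$ on a subinterval of length $|I|/(4k^2)$. It follows that $\int_Ip\,dQ>0$. By Farkas' lemma, some nonnegative measure on the picked points has the same moments up to order $k$ as $Q$ on each interval.

Now apply Carathéodory's theorem and Lemma 1(i) on each block. Let $K\le CN$ be $k+1$ times the number of blocks. Then $K$ of the picked points carry a measure $P^\circ=\sum_jw_j\delta_{\theta_j}$ with
$$|P^\circ|=1+O(n^{-3}),\qquad\|f_{v,P^\circ}-f_0\|_\infty\le Cn^{-3},\qquad w_j\ge n^{-4}. \tag{14}$$
The last property is arranged by adding $n^{-4}$ to each weight. Some set of $K$ cells works for at least a fraction $(M')^{-K}$ of all picks. So the set $\mathcal T\subset[-\rho,\rho]^K$ of tuples that admit (14) has Lebesgue measure at least $L^{-CK}$.

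*Step 2: weights.* Fix a tuple in $\mathcal T$ and weights as in (14). For $t\in[-1,1]^K$ let
$$g_t=\sum_jt_jw_j\phi_v(\cdot-\theta_j),\qquad\zeta(t)=\big((g_t/s)(la/2)\big)_{|l|\le2J}\in\mathbb R^{2D-1}.$$
Put $B=I+A_v[f_{v,P^\circ}]$. Then $-B\le A_v[g_t]\le B$ and $\det B\le2^De^{H(v)}$.

Orthogonalize the standard basis with respect to $B$. This gives vectors $p_i\in e_i+\operatorname{span}\{e_l:l<i\}$ for which the numbers $d_i=p_i^TBp_i$ satisfy $d_i\ge|p_i|^2\ge1$ and $\prod_id_i=\det B$.

For $\zeta\in\mathbb R^{2D-1}$ let $\mathsf A(\zeta)=(\omega_{ij}\zeta_{i+j})$, so that $\mathsf A(\zeta(t))=A_v[g_t]$. If $\zeta$ is within distance one of some $\zeta(t)$ in the maximum norm, then by (9),
$$|p_i^T\mathsf A(\zeta)p_j|\le(1+D)\sqrt{d_id_j}.$$
The $2D-1$ linear forms on the left with $j\in\{i,i+1\}$ make a triangular system in $\zeta$, with diagonal entries $\omega_{ij}\ge c$. Hence the set of these $\zeta$ has volume at most $(CD)^{2D}(\det B)^2$.

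Let $\eta=L^{-C_2}$, with $C_2$ chosen below. The range of $\zeta(\cdot)$ meets at most $L^{CD}e^{2H(v)}$ cubes of a grid of mesh $\eta$. The preimage in $[-\frac14,\frac14]^K$ of one of these cubes has volume at least $L^{-CD}e^{-2H(v)}$. Subtracting one of its points, we find
$$\operatorname{vol}\{t\in[-\tfrac12,\tfrac12]^K:\|\zeta(t)\|_\infty\le\eta\}\ge L^{-CD}e^{-2H(v)}. \tag{15}$$

*Step 3: prior probability.* For $t$ in the set (15), let $G$ be $\sum_jw_j(1+t_j)\delta_{\theta_j}$ plus a measure of mass at most $n^{-3}$. Since $|\theta_j|\le R/2$, we have $|g_t|\le n^{-3}$ outside $[-R,R]$. So $|g_t|\le\eta s$ on all of $(a/2)\mathbb Z$. For $C_2$ large, Lemma 4(i) and (14) give $|f_{v,G}-f_0|\le s/(RL^2)$ everywhere.

On $[-R,R]$ use the bound $(\sqrt f-\sqrt{f_0})^2\le\min\{|f-f_0|,(f-f_0)^2/f_0\}$. Outside this interval both functions have mass $O(n^{-3})$. Therefore $h^2(f_{v,G},f_0)\le C/(nL^2)$, and normalizing $G$ at most doubles $h$. Finally, apply (4) and integrate over the set (15) and over $\mathcal T$. $\square$

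The last lemma shows that $H$ decreases at a definite rate.

**Lemma 7.** *On $[v_0,v_*]$ the function $H$ is nonincreasing and at most $CNL$. For $v<v'$,*
$$H(v)-H(v')\ge c(v'-v)NL-CD\log L.$$

**Proof.** Restrict $P_**N(0,v_*-v)$ to $[-R/2,R/2]$ and match moments on blocks of length $\sqrt L$. This approximates $f_0$ within $Cn^{-3}$ by a mixture with $CN$ atoms. Since $s\ge1/n$, all but $CN$ eigenvalues of $A_v$ are at most $CDn^{-2}$. The others are at most $CD\sqrt n$. Hence $H(v)\le CNL$, and
$$\log\det(I+\lambda A_v)\le H(v)+CN\log\lambda+1,\qquad1\le\lambda\le n. \tag{16}$$

Let $U_\xi=\operatorname{diag}(e^{\mathrm i\xi y_i})$ and $t=(1/v-1/v')/4$. Comparing entries gives
$$A_v=\int U_\xi A_{v'}U_\xi^*\,\phi_t(\xi)\,d\xi. \tag{17}$$
Concavity of $\log\det$ yields $H(v)\ge H(v')$. This proves the lemma when $t\le1/L$, so assume $t>1/L$.

For an interval $E$ put $S_E=\int_EU_\xi A_{v'}U_\xi^*\,d\xi$, and let $\Phi(\ell)=\log\det(I+S_{[0,\ell]})$. Translating $E$ conjugates $S_E$ by a unitary matrix. Therefore
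$$\Phi(\ell+\delta)-\Phi(\ell)=\log\det\big\{I+S_{[0,\delta]}^{1/2}(I+S_{[-\ell,0]})^{-1}S_{[0,\delta]}^{1/2}\big\}.$$
The right side is nonincreasing in $\ell$, so $\Phi$ is concave.

The matrix $S_{[0,2\pi/a]}$ is diagonal, with entries $(2\pi/a)f_0(y_i)/s(y_i)$. By (A2), $f_0\ge n^{-1/2}$ on a subinterval of $[-R,R]$ of length $cR$. Hence $\Phi(2\pi/a)\ge cRL/a$, which is of larger order than $H(v')$.

Take $\ell=\epsilon t\sqrt L$ for a small constant $\epsilon$. By concavity of $\log\det$,
$$\Phi(\ell/2)\ge\log\det(I+\tfrac\ell2A_{v'})\ge H(v')-CD\log L.$$
Interpolating between $\ell/2$ and $2\pi/a$, we get
$$\Phi(\ell)\ge H(v')+c\ell RL-CD\log L=H(v')+c\epsilon tNL-CD\log L.$$
On the other hand, (17) gives $S_{[-\ell/2,\ell/2]}\le A_v/\phi_t(\ell/2)$. By (16),
$$\Phi(\ell)\le H(v)+C\epsilon^2tNL+CN.$$
The constants multiplying $\epsilon$ and $\epsilon^2$ do not depend on $\epsilon$. Taking $\epsilon$ small completes the proof. $\square$

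**Theorem 1.** *Assume (A1) and (A2), and let $\alpha$ have a bounded density with $\alpha(\theta)\ge c(1+|\theta|)^{-C}$. For each fixed $v\in[v_0,v_*)$, w.h.p.,*
$$\log\int\prod_{i=1}^nf_{v,P}(X_i)\,d\mathcal D_\alpha(P)=\sum_{i=1}^n\log f_0(X_i)-2\log\det(I+A_v)+O(N\log^2L).$$
*The determinant term has exact order $NL\asymp(\log n)^{3/2+1/\beta}$.*

**Proof.** Take $\mu=\delta_v$. The upper bound follows from (2) and Lemmas 4(ii) and 5. The lower bound follows from (2) and Lemma 6, since $b(R)=O(\log L)$. Lemma 7 with $v'=v_*$ gives the order. $\square$

**Remark 1.** The determinant takes the place of the term $\frac12(\text{dimension})\log n$ in the parametric expansion of Clarke and Barron [5]. Like that term, it does not involve the prior parameters.

## 4. Consistency of univariate Dirichlet mixtures

Put $b_n=b(\rho_n+1)$. We impose two conditions on the prior.

(B1) $\mu$ has a density bounded away from zero near $v_*$.

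(B2) $\alpha$ has a bounded density, and $b_n=o(\log n)$.

Condition (B2) asks the base measure to have heavier tails than $P_*$ on the logarithmic scale. There is no condition on the tails of $\mu$.

**Theorem 2.** *Under (A1), (A2), (B1) and (B2), the posterior is consistent at $(v_*,P_*)$. Moreover, for a large enough constant $M_0$,*
$$\Pi\Big(v<v_*-M_0\frac{(\log\log n)^2+b_n}{\log n}\;\Big|\;\mathbb X_n\Big)\to0\quad\text{in probability.} \tag{18}$$

**Proof.** Truncate $P_*$ at $\rho_n$ and match moments on blocks of length $\sqrt L$. Lemma 1 gives $Z_n\ge e^{-C_3NL}$ w.h.p., for a constant $C_3$ that does not involve $v_0$. So Lemma 2 applies.

We first exclude small variances. For $v\le v_*/2$, the function $\psi_v$ is the characteristic function of $\phi_{v_*-v}*P_*$. By Jensen's inequality,
$$\phi_{v_*-v}*P_*\ge2^{-1/2}\phi_{v_*/2}*P_*\ge cf_0^2.$$
By (A2), this is at least $n^{-1/8}$ on an interval of length $cR$. For $v\le v_0\le v_*/2$, Lemma 3 therefore applies with $K\ge cN/\sqrt{v_0}$ equally spaced frequencies, where $c$ does not depend on $v_0$. Fix $v_0$ so small that $K/10\ge2C_3N$. Then (2) gives $\Pi(v\le v_0|\mathbb X_n)\to0$.

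Next let $v_1=v_*-2L^{-2}$ and $\delta_n=M_0(\log^2L+b_n)/L$. Integrate the bound of Lemma 6 over $v_1\le v\le v_*-L^{-2}$. Since $H$ is nonincreasing, (2) gives, w.h.p.,
$$Z_n\ge\exp\{-2H(v_1)-CN(\log^2L+b_n)\}.$$
By Lemmas 4(ii), 5 and 7, w.h.p.,
$$Z_n(v_0\le v\le v_*-\delta_n)\le\exp\{-2H(v_1)-c\delta_nNL+CN\log^2L\}+\exp(-L^q).$$
For large $M_0$ the ratio tends to zero, which proves (18).

By Lemma 2 the posterior concentrates near the representations of $F_0$. These are the pairs $(v,P_**N(0,v_*-v))$ with $0\le v\le v_*$. Since $\delta_n\to0$, consistency follows. $\square$

We now apply the theorem to some common priors.

**Corollary 1.** *Assume (A1) and (A2), and let $\mu$ be inverse gamma. Let the normalized base measure be one of the following:*

(a) *a Student distribution;*

(b) *$N(m,\tau^2)$, with an inverse gamma hyperprior on $\tau^2$;*

(c) *a fixed normal distribution, in which case $P_*$ is assumed to have compact support.*

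*Then the posterior is consistent at $(v_*,P_*)$. Moreover, let $\varpi(T)=\max_{T\le\xi\le2T}|\hat P_*(\xi)|$. The posterior concentrates on $|v-v_*|\le C\epsilon_n$, where*
$$\epsilon_n=\begin{cases}(\log\log n)^2/\log n&\text{if }\varpi(T)\ge T^{-C}\text{ for large }T,\\(\log n)^{r/2-1}&\text{if }\varpi(T)\ge e^{-CT^r}\text{ for large }T,\text{ with }0<r<2.\end{cases}$$

**Proof.** In cases (a) and (c), $b_n=O(\log L)$. In case (b), the event $R^2\le\tau^2\le2R^2$ has prior probability at least $L^{-C}$, and $b_n=O(\log L)$ on it. So the lower bounds on $Z_n$ hold as before. For large $C$ the event $\tau^2<L^{-C}$ has probability below $\exp(-L^q)$. Outside it, $(1+\sup\alpha)^D\le L^{CD}$ in Lemma 5. Thus the proof of Theorem 2 applies in all three cases, with $\delta_n\asymp\log^2L/L$.

For the upper bound on $v$, take $T=\sqrt{L/(8v_*)}$ and let $\xi$ attain $\varpi(T)=n^{-o(1)}$. Then $e^{-v_*\xi^2/2}\ge n^{-1/4}$. On $\mathcal U_n$,
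$$e^{-v\xi^2/2}\ge|\hat f_{v,P}(\xi)|\ge\tfrac12\varpi(T)e^{-v_*\xi^2/2}.$$
Hence $v-v_*\le CL^{-1}\log\{2/\varpi(T)\}$. $\square$

**Remark 2.** Uniform, gamma and Laplace signals fall under the first rate, and logistic signals under the second. Under pointwise lower bounds on $|\hat P_*|$ of these two types, Butucea and Matias [4] obtained the minimax rates $\log\log n/\log n$ and $(\log n)^{r/2-1}$. Their estimators use the lower bound as an input. The posterior attains the second rate, and the first within a factor $\log\log n$, without this information.

**Remark 3.** If the signal has a normal factor, the posterior assigns all of that factor to the noise. A credible interval for the noise variance then shrinks to the upper endpoint of the identified set. If $v_*=0$, the representation is unique, and consistency at $(0,F_0)$ follows from weak consistency for the density, as in the proof of Lemma 2.

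## 5. Consistency of multivariate Dirichlet mixtures

Let $f_0=f_{\Sigma_0,P_0}$ with $\Sigma_0>0$ and $P_0$ compactly supported. Comparing the growth of moment generating functions shows that every representation of $F_0$ has $\Sigma\le\Sigma_0$. Thus $(\Sigma_0,P_0)$ is the analogue of $(v_*,P_*)$.

**Theorem 3.** *Let $\alpha$ have a positive continuous density on $\mathbb R^d$, and let $\mu(\|\Sigma-\Sigma_0\|\le\epsilon)\ge\epsilon^C$ for small $\epsilon$. Then the posterior distribution of $\lambda_1(\Sigma_0-\Sigma)$ concentrates at zero. The posterior is consistent at $(\Sigma_0,P_0)$ in each of the following cases:*

(i) *$\mu$ is concentrated on the multiples of $\Sigma_0$, as for a scalar covariance matrix;*

(ii) *$P_0$ has finite support.*

**Proof.** Lemma 1, with $K=O((L/\log L)^d)$ atoms, gives $Z_n\ge\exp\{-o(L^{d+1})\}$ w.h.p. By Lemma 2, the posterior concentrates on $\Sigma\le\Sigma_0+\delta I$ for every $\delta>0$.

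Suppose that $\Sigma\le\Sigma_0-\delta I$. Then $\psi_\Sigma$ is the characteristic function of $\phi_{\Sigma_0-\Sigma}*P_0$, which is at least $n^{-1/8}$ on a cube of side $c\sqrt L$. Lemma 3 applies with $K\ge cL^d$. By (2), these matrices have vanishing posterior probability. This proves the first assertion, and with Lemma 2 it proves (i).

In case (ii), Lemma 1 gives $Z_n\ge n^{-C}$ w.h.p. Suppose that $u^T(\Sigma_0-\Sigma)u\ge\delta$ for a unit vector $u$. The preceding argument, applied to the projection on $u$, gives $K\ge cL$ frequencies on the line $\mathbb Ru$. So these matrices also have vanishing posterior probability, and Lemma 2 gives (ii). $\square$

Wu and Ghosal [19] showed that one theorem on consistency for the density covers both scalar and general covariance matrices. For the parameters, the two cases differ.

**Theorem 4.** *Let $d\ge3$, let $\alpha$ be proportional to a nondegenerate normal distribution, and let $\mu$ be inverse Wishart. There is a compactly supported $P_0$ such that, under $f_0=f_{I,P_0}$,*
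$$\liminf_{n\to\infty}\mathrm E\,\Pi\big(\|\Sigma-I\|<\tfrac1{50}\,\big|\,\mathbb X_n\big)=0.$$
*In fact this holds for a dense $G_\delta$ set of probability measures $P_0$ on $\{-1,0,1\}\times[-1,1]^{d-1}$.*

**Proof.** We use a category argument in the manner of Freedman [7]. For each $n$ the expectation is weakly continuous in $P_0$. So the set $O_j$ of measures for which it is below $1/j$ at some $n\ge j$ is open. By Baire's theorem it suffices to show that each $O_j$ is dense.

Write $\theta=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Consider $P^\circ=\sum_{y\in Y}\nu_y\otimes\delta_y$, where $Y$ is a finite subset of the open cube and each $\nu_y$ charges all of $-1,0,1$. Such measures are dense. We construct $P_n\to P^\circ$ such that the expectation under $f_{I,P_n}$, at sample size $n$, tends to zero.

*Step 1: the construction.* Let $\nu=\delta_{-1}-\frac12\delta_0+\delta_1$. This signed measure satisfies
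$$(\phi_{1/2}*\nu)(t)=\phi_{1/2}(t)(2e^{-1}\cosh2t-\tfrac12)>0.$$
Let $\mathcal E$ consist of the coordinate vectors of $\mathbb R^{d-1}$ and their negatives. Fix $\epsilon>0$ so small that each $\nu_y-\epsilon|\mathcal E|\nu$ is positive at all three points. For $\eta>0$ put
$$\Gamma_\eta=\sum_{y\in Y}\Big\{(\nu_y-\epsilon|\mathcal E|\nu)\otimes\delta_y+\epsilon\sum_{e\in\mathcal E}\nu\otimes\delta_{y+\eta e}\Big\}.$$
Its $y$-marginal is a probability measure. Take $\eta=L^{-4}$ and $\Sigma_\eta=\operatorname{diag}(1,(1+\eta)I_{d-1})$, and let $g=\phi_{\Sigma_\eta}*\Gamma_\eta$.

Convolve the term of $\Gamma_\eta$ indexed by $y$ with $N(0,\eta I_{d-1})$ in the last $d-1$ coordinates. Within distance $1/L$ of $y$, the normal densities centered at $y$ and at $y+\eta e$ have ratio $1+O(1/L)$. So the result is positive there, and its total variation elsewhere is $O(e^{-cL^2})$. Discard the latter part, sum over $y$, and normalize. This gives probability measures $P_n\to P^\circ$ with $\|f_{I,P_n}-g\|_1\le n^{-3}$. From now on $f_0=f_{I,P_n}$.

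We also have $g=f_{\Sigma',P'}$, where $\Sigma'=\operatorname{diag}(\frac12,(1+\eta)I_{d-1})$ and $P'$ is $\Gamma_\eta$ convolved with $\phi_{1/2}$ in $t$. This $P'$ is a probability measure on a fixed number of lines, with normal tails. Truncating at $|t|\le C\sqrt L$ and matching moments along each line reduces it to $O(L)$ atoms. By Lemma 1, w.h.p.,
$$Z_n\ge e^{-CL^2}. \tag{19}$$

*Step 2: a constraint from positivity.* For $\eta\in(0,1]$ and a symmetric matrix $\Delta$ with $\|\Delta\|\le\frac1{25}$, define a linear functional on polynomials by
$$\mathcal L(p)=\int\exp(\tfrac12\nabla^T\Delta\nabla)p\;d\Gamma_\eta.$$
Let $\mathsf M$ be the matrix of $(p,p')\mapsto\mathcal L(pp')$ on monomials of degree at most $k=(2d-1)|Y|+1$. Let $\Delta_{yy}$ be the block of $\Delta$ for the last $d-1$ coordinates. We claim that
$$\mathsf M\ge0\quad\Longrightarrow\quad\Delta_{yy}>0. \tag{20}$$

Suppose instead that $\mathsf M\ge0$ and $w=u^T\Delta_{yy}u\le0$ for a unit vector $u$. Under $\Gamma_\eta$, the variable $z=u^Ty$ has a probability distribution with finite support. Let $r(z)$ be the monic polynomial with simple zeros exactly on that support.

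If $w<0$ and $\zeta$ is standard normal, then
$$0=\int r^2\,d\Gamma_\eta=\mathrm E\,\mathcal L\big(r(z+\sqrt{-w}\,\zeta)^2\big)>0,$$
because the integrand is a nonnegative, nonzero polynomial in $\zeta$. So $w=0$, and $\mathcal L(r^2)=0$. The Cauchy–Schwarz inequality gives
$$0=\mathcal L(t\,r\,r')=(\Delta_{ty}u)\int(r')^2\,d\Gamma_\eta,$$
and hence $\Delta_{ty}u=0$.

Let $z_0$ be the largest zero of $r$, and put $r_0=r/(z-z_0)$. Only terms of the form $\epsilon\nu\otimes\delta_{y+\eta e}$ have $z=z_0$. Therefore $\mathcal L(r_0^2(1-t^2)^2)$ is a positive multiple of
$$-\tfrac12+9\Delta_{tt}+\tfrac92\Delta_{tt}^2<0.$$
This contradicts $\mathsf M\ge0$ and proves (20).

By (20) and compactness, the minimum over $\|\Delta\|\le\frac1{25}$ of $\max\{\lambda_1(\Delta_{yy}),-\lambda_1(\mathsf M)\}$ is positive for each $\eta$. It is a semialgebraic function of $\eta$. Semialgebraic functions of one variable grow at most polynomially [3, Proposition 2.6.1]. Applying this to the reciprocal, as a function of $1/\eta$, we get for small $\eta$
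$$\max\{\lambda_1(\Delta_{yy}),-\lambda_1(\mathsf M)\}\ge\eta^C. \tag{21}$$

*Step 3: matrices near $I$.* Return to $\eta=L^{-4}$. Let $\|\Sigma-I\|<\frac1{50}$ and $\Delta=\Sigma_\eta-\Sigma$, and suppose that $(\Sigma,P)\in\mathcal U_n$ for some $P$. For $|\xi|\le1$,
$$\psi_\Sigma(\xi)=\hat\Gamma_\eta(\xi)e^{-\xi^T\Delta\xi/2}+O(n^{-3}). \tag{22}$$

Let $p$ be a real polynomial of degree at most $k$ with unit coefficient vector. Obtain $p_\delta$ by replacing each coordinate $\theta_j$ by $(e^{\mathrm i\delta\theta_j}-1)/(\mathrm i\delta)$. By (5) and (22),
$$0\le\int|p_\delta|^2\,dP=\mathcal L(p^2)+O(\delta+\delta^{-2k}n^{-1/4}).$$
Taking $\delta=n^{-1/(8k+4)}$ gives $\lambda_1(\mathsf M)\ge-n^{-c}$. By (21), $\Delta_{yy}\ge L^{-C}I$.

On frequencies with first coordinate zero, the main term of (22) is therefore the characteristic function of a probability density on $\mathbb R^{d-1}$. This density is at least $c$ on a cube of side $L^{-C}$. Use the frequencies $(0,j/L)$ with $j\in\{0,\dots,m\}^{d-1}$ and $m=\lfloor c'L/\log L\rfloor$. The coefficient vector of a trigonometric polynomial with these frequencies has norm at most $L^{Cm}$ times the $L_2$-norm of the polynomial on the cube. To see this, apply Lagrange interpolation on a product grid of $m+1$ equally spaced points per coordinate, and average over shifts of the grid.

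For small $c'$, the matrix $T$ of Lemma 3 is thus at least $n^{-1/8}I$, with $K=(m+1)^{d-1}\ge cL^2/\log^2L$. By (2), w.h.p.,
$$Z_n\big(\mathcal U_n\cap\{\|\Sigma-I\|<\tfrac1{50}\}\big)\le\exp(-cL^3/\log^2L).$$
Together with (19) and Lemma 2, this shows that $P_n\in O_j$ for large $n$. $\square$

**Remark 4.** Some cases are not settled here. On the line, these include polynomial tails of $f_0$, and a fixed normal base measure when $P_*$ has normal or heavier tails. In higher dimensions we have not treated unbounded $P_0$, and we do not know whether Theorem 4 holds for $d=2$.

## Appendix

**Proof of Lemma 1.** A directional derivative of $\phi_\Sigma$ of order $k$ has $L_1$-norm and supremum norm at most $C^{k+1}\sqrt{k!}$. The first bound follows from the $L_2$-norm of the Hermite polynomial, and the second from Fourier inversion. Expand $\theta\mapsto\phi_\Sigma(x-\theta)$ about a point of the set. The polynomial terms cancel, and the remainder has norm at most $C^{k+1}\ell^k/\sqrt{k!}$. This proves (i).

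For (ii), add $n^{-4}$ to each weight of $P'$. Apply (4) to the tuples whose locations are within $n^{-3}$ of the atoms of $P'$, and whose sizes are within a factor $1+n^{-3}$ of these weights. Require also that $\|\Sigma-\Sigma'\|\le n^{-3}$. This event has probability at least $n^{-CK}$, and on it $h^2(f_{\Sigma,P},f_0)\le\|f_{\Sigma,P}-f_0\|_1\le Cn^{-2}$. Now use (2). $\square$

**Proof of Lemma 2.** Consider the event that the empirical characteristic function is within $\frac12n^{-1/3}$ of $\hat f_0$ on $|\xi|\le L$. It holds w.h.p., by Hoeffding's inequality on a net of mesh $1/n$ and the bound on the first moment. Under any parameter outside $\mathcal U_n$ it has probability at most $4\exp(-cn^{1/3})$, by Hoeffding's inequality at a single frequency. By Fubini's theorem, the expectation of $Z_n(\mathcal U_n^c)$ on this event obeys the same bound. This proves the first assertion.

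The same argument with finitely many bounded continuous functions gives weak consistency for $f_{\Sigma,P}$, as in Schwartz [16]. Suppose now that $f_{\Sigma_j,P_j}\to f_0$ weakly. The matrices $\Sigma_j$ are bounded, because $|\hat f_{\Sigma_j,P_j}(\xi)|\le e^{-\xi^T\Sigma_j\xi/2}$. Along a subsequence $\Sigma_j\to\Sigma$, and then $\hat P_j\to\psi_\Sigma$. By Lévy's continuity theorem, the subsequence converges to a representation of $F_0$. This proves the second assertion. $\square$

**Proof of Lemma 4.** (i) We use a classical product of sinc functions. With $k=\lceil2L\rceil$, $\omega=C_4\sqrt L$ and $\operatorname{sinc}x=(\sin x)/x$, let
$$W(x)=\prod_{j=1}^k\operatorname{sinc}(\omega x/j).$$
Its spectrum lies in $|\xi|\le\omega(1+\log k)$. Also $|W(x)|\le j!/(\omega|x|)^j$ for each $j\le k$. Hence
$$|W(x)|\le\begin{cases}e^{1-\omega|x|/e}&\text{if }|x|\le ek/\omega,\\e^{-k}\{ek/(\omega x)\}^2&\text{otherwise.}\end{cases}$$
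By (8) and the definition of $s$, we have $s(y)/s(x)\le\min\{e^{C\sqrt L|x-y|},n\}$. So for $C_4$ large, with sums over $y\in(a/2)\mathbb Z$,
$$\sum_y|W(x-y)|\le L^C,\qquad\sum_y|W(x-y)|s(y)\le L^Cs(x).$$

Choose $C_5$ so that the integral of $|\hat g|$ over $|\xi|>C_5\sqrt L$ is at most $n^{-4}$. Choose $\gamma$ so that $C_5\sqrt L+\omega(1+\log k)<2\pi/a$. For $|\xi|\le C_5\sqrt L$, the sampling theorem applied to $y\mapsto e^{\mathrm i\xi y}W(x-y)$ gives
$$e^{\mathrm i\xi x}=\sum_ye^{\mathrm i\xi y}W(x-y)\operatorname{sinc}\{2\pi(x-y)/a\}.$$
Fourier inversion now yields $|g(x)|\le\sum_y|g(y)||W(x-y)|+n^{-3}$, which proves (i).

(ii) Fix $x\in\mathcal X$ and let $I=[x,x+a]$. The Legendre expansion provides a function $p_x$ with $|p_x|\le CL^2/a$ such that $p(x)=\int_Ip_xp$ for every polynomial $p$ of degree at most $\lceil L\rceil$. By the derivative bound in the proof of Lemma 1, every $f_{v,P}$ with $v\in[v_0,v_*]$ is within $n^{-3}$ of such a polynomial on $I$. So if $|f_{v,P}(x)-f_0(x)|>\kappa s(x)$, then $f_{v,P}$ lies in one of the two convex sets of densities
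$$\mathcal C_x^\pm=\Big\{f:\pm\int_Ip_x(f-f_0)>\tfrac12\kappa s(x)\Big\}.$$

With $h=h(f,f_0)$, we have $\int_I|f-f_0|\le h(h+2\sqrt{F_0(I)})$. By (8), $F_0(I)\le Cns(x)^2$, and also $s(x)\ge1/n$. For $\kappa$ a large power of $L$, it follows that $nh^2\ge c\kappa a/L^2$ on $\mathcal C_x^\pm$.

By convexity, every predictive density of the prior restricted to $\mathcal C_x^\pm$ lies in that set. Conditioning on one observation at a time, as in Walker [18], gives
$$\mathrm E\,Z_n(\mathcal C_x^\pm)^{1/2}\le\exp(-c\kappa a/L^2).$$
Sum over the $O(D)$ sets, take $\kappa$ to be a large enough power of $L$, and apply Markov's inequality. $\square$

## References

[1] N. Bariletto, D. Le, A. Rinaldo, N. Ho, Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models, arXiv:2605.06845, 2026.

[2] N. Bariletto, S.G. Walker, Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support, arXiv:2612.37389, 2026.

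[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] C. Butucea, C. Matias, Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model, Bernoulli 11 (2005) 309–340.

[5] B.S. Clarke, A.R. Barron, Information-theoretic asymptotics of Bayes methods, IEEE Trans. Inform. Theory 36 (1990) 453–471.

[6] T.S. Ferguson, A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 (1973) 209–230.

[7] D.A. Freedman, On the asymptotic behavior of Bayes estimates in the discrete case II, Ann. Math. Statist. 36 (1965) 454–456.

[8] S. Ghosal, J.K. Ghosh, R.V. Ramamoorthi, Posterior consistency of Dirichlet mixtures in density estimation, Ann. Statist. 27 (1999) 143–158.

[9] S. Ghosal, A.W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, Ann. Statist. 29 (2001) 1233–1263.

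[10] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, Cambridge, 2017.

[11] B.G. Lindsay, Moment matrices: applications in mixtures, Ann. Statist. 17 (1989) 722–740.

[12] C. Matias, Semiparametric deconvolution with unknown noise variance, ESAIM Probab. Stat. 6 (2002) 271–292.

[13] H.R. Moon, F. Schorfheide, Bayesian and frequentist inference in partially identified models, Econometrica 80 (2012) 755–782.

[14] X. Nguyen, Convergence of latent mixing measures in finite and infinite mixture models, Ann. Statist. 41 (2013) 370–400.

[15] J. Rousseau, K. Mengersen, Asymptotic behaviour of the posterior distribution in overfitted mixture models, J. R. Stat. Soc. Ser. B 73 (2011) 689–710.

[16] L. Schwartz, On Bayes procedures, Z. Wahrsch. Verw. Gebiete 4 (1965) 10–26.

[17] W. Shen, S.T. Tokdar, S. Ghosal, Adaptive Bayesian multivariate density estimation with Dirichlet mixtures, Biometrika 100 (2013) 623–640.

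[18] S.G. Walker, New approaches to Bayesian consistency, Ann. Statist. 32 (2004) 2028–2043.

[19] Y. Wu, S. Ghosal, The $L_1$-consistency of Dirichlet mixtures in multivariate Bayesian density estimation, J. Multivariate Anal. 101 (2010) 2411–2419.
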